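\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\C{\mathcal{C}}
\def\Op{\mathcal{O}}
\DeclareMathOperator{\grad}{grad}

\title{The Real One-Dimensional Gross--Pitaevskii Energy Is Free of Spurious Local Minima at Every Repulsive Coupling\\ If and Only If the Potential Is a Single Well}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the potentials for which the one-dimensional Gross--Pitaevskii eigenproblem has a benign landscape on the sphere of real-valued functions. The domain is the line with a confining potential, an interval with Dirichlet or Neumann conditions, or a circle, and the potential is only assumed continuous. We prove that all excited states are strict saddles at every repulsive coupling if and only if the potential is a single well. No convexity, symmetry or smallness is required. Conversely, at strong coupling $N$ disjoint barriers produce at least $2^N-1$ pairs of non-global local minimizers, or $2^{N-1}-1$ pairs on the circle. The negative curvature direction is explicit and comes from a comparison with a dark soliton. We apply this to the finite difference problem with periodic or Dirichlet conditions. For a single well and any fixed coupling, projected gradient descent (PGD) with a fine enough mesh and a small enough step finds the discrete ground state from almost every initial point. For every other potential it fails with positive probability at strong coupling.
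\end{abstract}

\section{Introduction}
\label{sec:intro}

Many eigenvalue problems are solved by minimizing an energy on a manifold. The standard explanation for the success of first-order methods from a random start has two parts. The dynamical part says that gradient descent almost never converges to a strict saddle, that is, a critical point with a direction of negative curvature \cite{Lee,HLZ,MB}. The geometric part says that every critical point other than the global minimizers is a strict saddle. For a linear eigenproblem on the sphere the second part is immediate, because the lowest eigenvector is a negative curvature direction at all the higher ones.

The basic nonlinear example is the Gross--Pitaevskii eigenproblem
\begin{equation}
\label{eq:gp}
  -u''+Vu+\beta u^3=\lambda u,\qquad \int u^2=1,\qquad \beta>0 .
\end{equation}
Here the nonlinearity adds a positive term to the Hessian, and the linear argument breaks down. Hou, Li and Zhang \cite{HLZ} ran the projected gradient descent (PGD) on the real, periodic, one-dimensional problem \eqref{eq:gp}. They checked numerically that one excited state is a strict saddle, and left open whether the saddles are always strict. Global convergence to the ground state is known from nonnegative initial data \cite{HP,Zhang}. For general data one has subsequential convergence to a critical point, together with a detailed theory near the ground state \cite{CLLZ,ZZ}. These results do not decide what happens from a sign-changing random start.

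The main contribution of this paper is a necessary and sufficient condition for real-valued states in one dimension. Call a continuous potential a \emph{single well} if it first decreases and then increases, not necessarily strictly. We prove that for such a potential every excited state is a strict saddle, for every $\beta>0$. For any other potential there are non-global local minimizers for all large $\beta$, and their number is at least exponential in the number of barriers. The condition is the same on the line (for confining $V$), on an interval and on the circle. On the line or an interval it also follows that a single well has exactly one state with one node, up to sign.

The hard direction is that a single well suffices. The argument has to cover both the nearly linear regime and the regime in which a node is a thin dark soliton that can be translated at almost no cost. It also has to respect the mass constraint, which removes one dimension and could remove the only negative direction. We proceed in two steps. First, we use $\sqrt2\int|u|$ as the independent variable, and compare $u$ near a node with the dark soliton of the same slope. If $|u|$ lies below that soliton on both sides, then an explicit tangent vector has negative curvature, whatever the potential is. Second, we show that this comparison can fail only if a certain Hamiltonian is not unimodal, and in a single well it is unimodal. The second step uses the quantity $u^2+\sqrt2u'$, which is Miura's transformation \cite{Miura}.

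There is a related literature on stable solutions of semilinear equations without a mass constraint. Casten and Holland \cite{CH} and Matano \cite{Matano} excluded nonconstant stable solutions of autonomous Neumann problems on convex domains; see \cite{JM,Cheng} for Ginzburg--Landau equations. In one dimension with variable diffusion, Yanagida \cite{Yanagida} and Chipot and Hale \cite{ChipotHale} obtained such results under concavity conditions on the coefficient. In the opposite direction, the pinning of a transition layer by an inhomogeneity is a classical mechanism \cite{HS,KS}, and our construction of spurious minimizers adapts it. For the Gross--Pitaevskii equation itself, states with nodes have been studied for weak potentials \cite{PK} and for the harmonic potential at strong coupling \cite{Pel}. For complex states in higher dimensions, Rokhsar \cite{Rokhsar} argued on physical grounds that a monotone trap cannot hold a stable vortex, and Seiringer \cite{Seiringer} proved the instability of several classes of symmetric states. To our knowledge, the sufficiency of the single-well condition for all states and all couplings is new.

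As an application, we return to the finite difference discretization used in \cite{HLZ}. With periodic or Dirichlet conditions, on meshes that are fine enough for the given $\beta$ and with small steps, the same condition decides whether the randomly initialized PGD succeeds almost surely at every coupling. This analysis is asymptotic, and we give no bound on the escape time.

The paper is arranged as follows. Section~\ref{sec:setting} fixes the setting and states the characterization. Section~\ref{sec:well} treats single wells, and Section~\ref{sec:barrier} treats all other potentials. Section~\ref{sec:pgd} gives the consequences for the PGD, and Section~\ref{sec:conclusion} concludes. An estimate for strong coupling is proved in the Appendix.

\section{The nonlinear eigenproblem on the sphere and its landscape}
\label{sec:setting}

In this section, we introduce the manifold, the energy and the two classes of potentials. All functions in the paper are real-valued.

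\subsection{Manifold setting}

The domain $\Omega$ and the energy space $X$ are one of the following:
\begin{enumerate}[label=(\arabic*)]
\item $\Omega=\R$, with $V(x)\to\infty$ as $|x|\to\infty$, and $X=\{u\in H^1:\int|V|u^2<\infty\}$;
\item $\Omega$ is a bounded open interval, and $X=H^1_0$ (Dirichlet) or $X=H^1$ (Neumann);
\item $\Omega$ is a circle, and $X=H^1$.
\end{enumerate}
We always assume that $V$ is continuous on $\overline\Omega$. In each case $X$ embeds compactly in $L^2$ and in $L^\infty$. We write $\|\cdot\|$ for the $L^2$ norm and minimize
\[
  E(u)=\int_\Omega u'^2+Vu^2+\frac\beta2u^4
  \qquad\text{on}\qquad \M=\{u\in X:\|u\|=1\}.
\]
The critical points are the solutions of \eqref{eq:gp} with the corresponding boundary conditions, and they are of class $C^2$. The tangent space is $T_u\M=\{\psi\in X:\int u\psi=0\}$. At a critical point, the Riemannian Hessian is twice the restriction to $T_u\M$ of
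\[
  Q_u(\psi)=\int_\Omega\psi'^2+(V+3\beta u^2-\lambda)\psi^2 .
\]

\begin{definition}[Strict saddle]
A global minimizer of $E$ on $\M$ is a \emph{ground state}, and any other critical point is an \emph{excited state}. A critical point $u$ is a \emph{strict saddle} if $Q_u(\psi)<0$ for some $\psi\in T_u\M$. Its \emph{index} is the largest dimension of a subspace of $T_u\M$ on which $Q_u$ is negative definite. A local minimizer, in the topology of $X$, is \emph{spurious} if it is not a ground state.
\end{definition}

We recall a standard identity (cf.\ \cite{LM}). Let $\phi\in X$ be a positive solution of $-\phi''+V\phi+\beta\phi^3=\lambda\phi$ with the given boundary conditions, and put $F_\lambda=E-\lambda\|\cdot\|^2$. For $v\in X$ and $w=v/\phi$, integration by parts and density give
\begin{equation}
\label{eq:split}
  F_\lambda(v)-F_\lambda(\phi)=\int_\Omega\phi^2w'^2+\frac\beta2\phi^4(1-w^2)^2 .
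\end{equation}
Since $E(|u|)=E(u)$, there is a nonnegative ground state $u_{\rm gs}$, and it is positive by uniqueness for the differential equation. By \eqref{eq:split}, the ground states are $\pm u_{\rm gs}$, and they are the only critical points without zeros in $\Omega$.

An excited state $u$ is an eigenfunction of the linear operator
\[
  H_u=-\frac{d^2}{dx^2}+V+\beta u^2 .
\]
It therefore has finitely many zeros in $\Omega$, all simple. We call them \emph{nodes}, and we call the components of $\{u\ne0\}$ \emph{lobes}. Each node is adjacent to two lobes, on which $u$ has opposite signs.

\subsection{Single wells and barriers}

\begin{definition}[Single well]
On the line or an interval, $V$ is a \emph{single well} if it is nonincreasing to the left and nondecreasing to the right of some point of $\overline\Omega$. On the circle, $V$ is a single well if the circle splits into two arcs, with $V$ nonincreasing on one and nondecreasing on the other.
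\end{definition}

\begin{definition}[Barrier]
A \emph{barrier} is a compact interval or arc $B=[l,r]\subset\Omega$ such that $\max_BV>\max\{V(l),V(r)\}$.
\end{definition}

Convex potentials, monotone potentials on an interval and constants are single wells. A single well may be asymmetric and may have any number of flat shelves. Our main result is the following.

\begin{theorem}[Characterization of benign potentials]
\label{thm:main}
In each of the settings (1)--(3), the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $V$ is a single well;
\item for every $\beta>0$, every excited state is a strict saddle;
\item there are arbitrarily large $\beta$ for which $E$ has no spurious local minimizer on $\M$.
\end{enumerate}
\end{theorem}

A strict saddle is not a local minimizer, so (b) implies (c). We prove that (a) implies (b) in Section~\ref{sec:well}, and that (c) implies (a) in Section~\ref{sec:barrier}.

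\section{Strict saddles in a single well}
\label{sec:well}

In this section, we prove the following more precise statement.

\begin{theorem}
\label{thm:well}
Let $V$ be a single well and $\beta>0$. Then every excited state is a strict saddle. On the line or an interval, a state with $k$ nodes has index at least $\lceil k/2\rceil$.
\end{theorem}

Fix an excited state. Until the end of the proof of Theorem~\ref{thm:well} we replace $u$ by $\sqrt\beta\,u$ and put $\mu=\lambda-V$, so that
\[
  u''=(u^2-\mu)u,\qquad Q_u(\psi)=\int_\Omega\psi'^2+(3u^2-\mu)\psi^2 .
\]
Let $s$ be a node and $J$ one of its two lobes. Parametrize $J$ by the distance $t\in(0,T)$ from $s$ along $J$, where $T\le\infty$, and let $U(t)$ be the value of $|u|$ at that point. Then $U''=(U^2-\mu)U$. Define
\[
  a=\bigl(\sqrt2\,|u'(s)|\bigr)^{1/2},\qquad \xi(t)=\sqrt2\int_0^tU .
\]
The number $a>0$ is the same for both lobes.

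The far end $t=T$ is of one of three types. At a node or a Dirichlet endpoint, $U=0$ and $U'\le0$. At a Neumann endpoint, $U'=0$. If $T=\infty$, then $U$ is convex for large $t$ and square integrable, so $U$ and $U'$ tend to zero. In all cases $UU'\to0$ as $t\to T$.

\subsection{A negative curvature direction}

The dark soliton $U=a\tanh(at/\sqrt2)$ solves the equation with $\mu\equiv a^2$ and has the same slope at the node. It satisfies $U^2=a^2(1-e^{-\xi})$. This suggests the following definition.

\begin{definition}[Dominated node]
The lobe $J$ is \emph{dominated at $s$} if
\begin{equation}
\label{eq:dom}
  U^2\le a^2\bigl(1-e^{-\xi}\bigr)\qquad\text{on }(0,T).
\end{equation}
The node $s$ is \emph{dominated} if both of its lobes are dominated at $s$.
\end{definition}

The next lemma makes no assumption on the shape of $V$. The integral $\int U\psi$ in it is a universal constant, and this is what will take care of the mass constraint.

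\begin{lemma}
\label{lem:lobe}
Let $J$ be dominated at $s$. Put $W=\sqrt{1-e^{-\xi}}$. There is a constant $c>0$ such that
\[
  \psi=\frac Ua\,\zeta,\qquad \zeta=\frac{1-W^2}{W}+c,
\]
is $C^1$ up to $t=0$ and satisfies
\[
  \psi(0)=1,\qquad \int_0^TU\psi\,dt=\frac1{\sqrt2},\qquad
  Q_J:=\int_0^T\psi'^2+(3U^2-\mu)\psi^2\,dt<0 .
\]
\end{lemma}

\begin{proof}
Put $m=1-W^2$ and $\theta=U/(aW)$. By \eqref{eq:dom}, $0<\theta\le1$. We have
\[
  \psi=\theta\,(m+cW),\qquad W'=\frac{a\,\theta\,m}{\sqrt2},\qquad
  \frac{d\zeta}{dW}=-\frac{1+W^2}{W^2}.
\]
Thus $W$ increases from $0$ to some $W_1\le1$, and we may use it as the variable of integration.

Near $t=0$ we have $U''=O(t)$. Hence
\[
  U'=\frac{a^2}{\sqrt2}+O(t^2),\qquad W=\frac{at}{\sqrt2}\bigl(1+O(t^2)\bigr),\qquad \theta=1+O(t^2),
\]
and $\theta'=(U'/a-\theta W')/W=O(t)$. So $\psi$ is $C^1$ up to $t=0$ and $\psi(0)=1$, for every $c$. Away from $t=0$ the factor $\zeta$ and its derivative are bounded, so $Q_J$ is finite.

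\emph{Step 1: the choice of $c$.} The change of variables gives
\[
  \int_0^TU\psi\,dt=\sqrt2\int_0^{W_1}\theta\,\frac{W(m+cW)}{m}\,dW .
\]
This is an affine function of $c$ with slope $a^{-1}\int U^2>0$. At $c=0$ it equals $\sqrt2\int_0^{W_1}\theta W\,dW\le1/\sqrt2$. Equality would force $\theta\equiv1$ and $W_1=1$. Then $T=\infty$ and $U\to a$, which is impossible. So there is a unique $c>0$ with $\int U\psi=1/\sqrt2$. For this $c$,
\begin{equation}
\label{eq:c}
  2c=\int_0^{W_1}\theta R\,dW\ \ge\ \int_0^{W_1}\theta^3R\,dW,
  \qquad R:=\frac{4cW(m+cW)}{m}.
\end{equation}

\emph{Step 2: a formula for $Q_J$.} The equation for $U$ gives the pointwise identity
\[
  a^2\bigl(\psi'^2+(3U^2-\mu)\psi^2\bigr)=U^2\zeta'^2+2U^4\zeta^2+(UU'\zeta^2)' .
\]
For the first two terms on the right,
\[
  a^{-2}\bigl(U^2\zeta'^2+2U^4\zeta^2\bigr)dt=\frac a{\sqrt2}\,\theta^3P\,dW,
  \qquad
  P:=\frac{m(1+W^2)^2}{W^2}+\frac{4W^2(m+cW)^2}{m}.
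\]
We integrate from the point where $W=\varepsilon$ to $t=T$. The boundary term vanishes at $T$, and at $W=\varepsilon$ it is
\[
  a^{-2}UU'\zeta^2=\frac{\theta U'}{a}\,\frac{(m+cW)^2}{W}
  =\frac a{\sqrt2}\Bigl(\frac1\varepsilon+2c+O(\varepsilon)\Bigr).
\]
Together with \eqref{eq:c}, this yields
\begin{equation}
\label{eq:QJ}
  \frac{\sqrt2}{a}Q_J
  =\lim_{\varepsilon\to0}\Bigl(\int_\varepsilon^{W_1}\theta^3P\,dW-\frac1\varepsilon\Bigr)-2c
  \ \le\ \lim_{\varepsilon\to0}\Bigl(\int_\varepsilon^{W_1}\theta^3(P-R)\,dW-\frac1\varepsilon\Bigr).
\end{equation}

\emph{Step 3: a majorant.} Since $W(m+cW)-c=m(W-c)$, we have
\[
  P-R=A+4cW(2W^2-1-cW),
\]
where
\[
  A:=\frac{m(1+W^2)^2}{W^2}+4mW^2=\frac1{W^2}+1+3W^2-5W^4 .
\]
Define $G=A$ if $c\ge1$, and $G=A+4cW(2W^2-1)$ if $0<c<1$. This function has three properties on $(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item $P-R<G$. For $c<1$ this is clear. For $c\ge1$ it follows from $2W^2-1<W$.
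\item $G>0$. As $A>0$, only the case $c<1$, $W^2<\frac12$ needs checking. There $A\ge3>4W$.
\item $\int_\varepsilon^1G\,dW=1/\varepsilon+O(\varepsilon)$. Indeed, $-W^{-1}+W+W^3-W^5$ is a primitive of $A$ that vanishes at $W=1$, and $\int_0^1W(2W^2-1)\,dW=0$.
\end{enumerate}
By (ii) and $\theta\le1$, we have $\int_\varepsilon^{W_1}\theta^3G\le\int_\varepsilon^1G$. So \eqref{eq:QJ}, (iii) and (i) give
\[
  \frac{\sqrt2}{a}Q_J\le-\int_0^{W_1}\theta^3\,(G-P+R)\,dW<0 . \qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:node}
If $s$ is a dominated node, there is $\psi\in X$, vanishing outside $s$ and its two lobes, with $\int u\psi=0$ and $Q_u(\psi)<0$.
\end{corollary}

\begin{proof}
Take the function of Lemma~\ref{lem:lobe} on each of the two lobes, and zero elsewhere. Both pieces equal $1$ at $s$. Near the far ends they are bounded Lipschitz multiples of $u$. So $\psi\in X$. Since $u$ has opposite signs on the two lobes, $\int u\psi=1/\sqrt2-1/\sqrt2=0$. Finally, $Q_u(\psi)$ is the sum of two negative numbers.
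\end{proof}

\begin{remark}
The part $\theta m$ of $\psi$ interpolates between the two natural test functions. For the dark soliton it is the translation mode $\cosh^{-2}(at/\sqrt2)$. For a small profile $u=\epsilon\sin x$ on $(-\pi,\pi)$, it tends to the linear ground state $\cos(x/2)$ as $\epsilon\to0$.
\end{remark}

\subsection{Finding a dominated node}

We now bring in the potential. Define the Hamiltonian
\[
  K=2u'^2+2\mu u^2-u^4\qquad\text{on }\Omega .
\]
On any interval where $V$ is monotone, the equation gives $dK=-2u^2\,dV$ in the Stieltjes sense. So $K$ is monotone there, in the opposite direction. In particular,
\begin{equation}
\label{eq:conn}
  \text{if $V$ is a single well, all the sets $\{K>\kappa\}$ and $\{K\ge\kappa\}$ are connected.}
\end{equation}

\begin{lemma}
\label{lem:alt}
If a node $s$ is not dominated, then at least one of the following holds:
\begin{enumerate}[label=\textup{(\Alph*)}]
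\item each of the two lobes of $s$ contains a point where $K>K(s)$;
\item one lobe of $s$ contains points $x_1$ and $x_2$, with $x_1$ between $s$ and $x_2$ along that lobe, such that $K(x_1)<K(s)<K(x_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On each of the two lobes put $q=U^2+\sqrt2\,U'$. Then $q(0)=a^2$ and $K(s)=a^4$, and direct computation gives
\begin{equation}
\label{eq:miura}
  q'=\sqrt2\,U(q-\mu)=\frac{q^2-K}{\sqrt2\,U},\qquad (U^2e^\xi)'=q\,(e^\xi)' .
\end{equation}
Let $\bar q\ge a^2$ be the supremum of $q$ on the lobe. Integrating the second identity, we get
\begin{equation}
\label{eq:qbar}
  U^2\le\bar q\,\bigl(1-e^{-\xi}\bigr).
\end{equation}
Thus a lobe with $\bar q=a^2$ is dominated at $s$. By assumption, $\bar q>a^2$ on at least one of the two lobes.

Consider a lobe with $\bar q>a^2$. The supremum is not approached at the far end. Indeed, $q\le0$ at a node or a Dirichlet endpoint, $q\to0$ at infinity, and $q=U^2<\bar q$ at a Neumann endpoint by \eqref{eq:qbar}. So it is attained at some $t_2\in(0,T)$. There $q'=0$, and \eqref{eq:miura} gives
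\begin{equation}
\label{eq:high}
  K(t_2)=\bar q^{\,2}>a^4=K(s).
\end{equation}

Suppose first that $\mu(s)<a^2$. Then $q'>0$ for small $t>0$ on both lobes. So \eqref{eq:high} applies to both, and (A) holds.

Suppose now that $\mu(s)\ge a^2$, and take a lobe with $\bar q>a^2$. If (B) fails, then $K\ge a^4$ on $(0,t_2)$. Let $t_0$ be the last point of $[0,t_2)$ at which $q=a^2$, and put
\[
  y=\frac{q^2-a^4}{U^2}.
\]
On $(t_0,t_2]$ we have $q>a^2$, so $y>0$. By \eqref{eq:miura},
\[
  y'=\frac{\sqrt2\,q\,(q^2-K)}{U^3}-\frac{2U'}{U}\,y
  \ \le\ \frac{\sqrt2\,q-2U'}{U}\,y=\sqrt2\,Uy .
\]
Hence $ye^{-\xi}$ is nonincreasing on $(t_0,t_2]$. If $t_0>0$, then $y(t_0)=0$. If $t_0=0$, l'H\^opital's rule gives
\[
  \lim_{t\to0}y=\lim_{t\to0}\frac{\sqrt2\,q\,(q-\mu)}{U'}=2\bigl(a^2-\mu(s)\bigr)\le0 .
\]
In both cases $y(t_2)\le0$, a contradiction. So (B) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:well}]
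Let $\Omega$ be the line or an interval. Alternative (A) disconnects $\{K>K(s)\}$, and alternative (B) disconnects $\{K\ge K(s)\}$. By \eqref{eq:conn} and Lemma~\ref{lem:alt}, every node is dominated. Apply Corollary~\ref{cor:node} to the first node, the third node, and so on. This gives $\lceil k/2\rceil$ tangent vectors of negative curvature whose supports have disjoint interiors. So $Q_u$ is negative definite on their span.

Let $\Omega$ be the circle. By Corollary~\ref{cor:node}, one dominated node is enough, so suppose that there is none. Let $\kappa$ be the largest value of $K$ at a node. The connected set $\{K>\kappa\}$ contains no node, so it meets at most one lobe. Hence (A) fails, and (B) holds, at every node where $K=\kappa$.

Take such a node $s$. Orient the circle so that the lobe given by (B) is $(s,s')$, with
\[
  s<x_1<x_2<s',\qquad K(x_1)<\kappa<K(x_2).
\]
The connected set $\{K\ge\kappa\}$ contains $s$ and $x_2$ but not $x_1$. So it contains the whole complement of the arc $(s,x_2)$. In particular $K(s')=\kappa$, and (B) holds at $s'$ with some points $x_1'$, $x_2'$. Since $K(x_1')<\kappa$, the point $x_1'$ lies in $(s,x_2)$. The lobe for $s'$ is therefore again $(s,s')$, and
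\[
  s<x_2'<x_1'<x_2 .
\]
Now $\{K>\kappa\}$ contains $x_2'$ and $x_2$, but neither $s$ nor $x_1'$. This contradicts \eqref{eq:conn}.
\end{proof}

\subsection{The state with one node}

We return to the normalization $\|u\|=1$. For one node, Theorem~\ref{thm:well} determines the signature of the Hessian, and this gives uniqueness.

\begin{corollary}
\label{cor:unique}
Let $\Omega$ be the line or an interval, and let $V$ be a single well. For every $\beta>0$ there is, up to sign, exactly one critical point with exactly one node. It is nondegenerate and has index one.
\end{corollary}

\begin{proof}
By Sturm's theory, the eigenvalues of $H_u$ are simple, and a critical point $u$ has exactly one node if and only if $\lambda$ is the second of them. For such a point,
\[
  Q_u(\psi)=\langle\psi,(H_u-\lambda)\psi\rangle+2\beta\int u^2\psi^2
\]
is positive for every $\psi\ne0$ orthogonal to the first eigenfunction of $H_u$. So there is no two-dimensional subspace on which $Q_u\le0$. By Theorem~\ref{thm:well}, the Hessian on $T_u\M$ has index one and trivial kernel. The kernel is also trivial when $\beta=0$, because $\lambda$ is simple.

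Let $Z$ be the set of triples $(\beta,u,\lambda)$ with $\beta\ge0$ and $u$ a one-node critical point. The linearized equation is Fredholm of index zero, and the eigenvalues of $H_u$ depend continuously on $(\beta,u)$. So the implicit function theorem shows that the projection $Z\to[0,\infty)$ is a local homeomorphism.

The projection is also proper. Indeed, $\int u^2\psi^2\le\|\psi\|_\infty^2$ and the min-max principle give $\lambda\le C(1+\beta)$, which bounds $u$ in $X$ for bounded $\beta$. The compact embedding and the equation then give compactness in $X$, and $\lambda$ remains the second eigenvalue in the limit. Hence all fibers have the same cardinality. At $\beta=0$ it is two.
\end{proof}

\section{Spurious local minima beyond the single well}
\label{sec:barrier}

In this section, we show that at strong coupling each barrier can hold a node, independently of the other barriers.

\begin{theorem}
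\label{thm:barrier}
Suppose that $V$ has $N$ pairwise disjoint barriers. Then there is $\beta_0$ such that, for all $\beta\ge\beta_0$, the energy $E$ has at least $2^N-1$ pairs $\pm u$ of spurious local minimizers on the line or an interval, and at least $2^{N-1}-1$ such pairs on the circle.
\end{theorem}

We again rescale by $v=\sqrt\beta\,u$. The coefficient of the quartic term becomes one and the constraint becomes $\|v\|^2=\beta$. With
\[
  F_\lambda(v)=\int_\Omega v'^2+(V-\lambda)v^2+\tfrac12v^4,
\]
we have $F_\lambda(\sqrt\beta\,u)=\beta(E(u)-\lambda)$ for $u\in\M$ and every $\lambda$. For large $\lambda$, the functional $F_\lambda$ has a positive minimizer $\phi_\lambda$ on $X$. It is unique by \eqref{eq:split}, and so by compactness it depends continuously on $\lambda$ in $L^2$. The main tool is the cost of a node at $s$,
\[
  e_\lambda(s)=\frac{4\sqrt2}{3}\lambda^{3/2}-2\sqrt2\,\lambda^{1/2}\,V(s).
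\]

\begin{lemma}
\label{lem:cost}
As $\lambda\to\infty$, $\phi_\lambda^2-(\lambda-V)\to0$ locally uniformly in $\Omega$. Moreover, let $B\subset\Omega$ be compact and $\eta>0$. For every sufficiently small $\delta>0$ there is $\lambda_0$ such that, for $\lambda\ge\lambda_0$ and $s\in B$, the functional
\[
  I_s(w)=\int_{s-\delta}^{s+\delta}\phi_\lambda^2w'^2+\tfrac12\phi_\lambda^4(1-w^2)^2
\]
has the following properties:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $I_s(w)\ge e_\lambda(s)-\eta\sqrt\lambda$ for every $H^1$ function $w$ with $w(s)=0$;
\item $I_s(w_s)\le e_\lambda(s)+\eta\sqrt\lambda$, where $w_s(x)=\tanh(\nu(x-s))/\tanh(\nu\delta)$ and $\nu^2=(\lambda-V(s))/2$.
\end{enumerate}
\end{lemma}

The proof is given in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $B_j=[l_j,r_j]$ be the barriers, let $b_j$ be a maximum point of $V$ on $B_j$, and put
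\[
  g=\min_j\bigl(V(b_j)-\max\{V(l_j),V(r_j)\}\bigr)>0 .
\]
Apply Lemma~\ref{lem:cost} with $B=\bigcup_jB_j$ and $\eta=g/N$. Take $\delta$ so small that the $\delta$-neighborhoods of the $B_j$ are disjoint and $[b_j-\delta,b_j+\delta]\subset B_j$.

Let $S\subset\{1,\dots,N\}$ be nonempty, and of even cardinality if $\Omega$ is the circle. Define
\begin{align*}
  \C_S&=\{u\in X:u(l_j)u(r_j)\le0\text{ for all }j\in S\},\\
  \Op_S&=\{u\in X:u(l_j)u(r_j)<0\text{ for all }j\in S\}.
\end{align*}
The set $\C_S$ is weakly sequentially closed and $\Op_S$ is open.

Let $\bar w_\lambda$ be a continuous function equal to $\pm w_{b_j}$ on $[b_j-\delta,b_j+\delta]$ for $j\in S$, and equal to $\pm1$ elsewhere, with signs independent of $\lambda$. On the circle this is possible because $|S|$ is even. The mass $\|\phi_\lambda\bar w_\lambda\|^2$ is continuous in $\lambda$ and tends to infinity. So for every large $\beta$ we can choose a large $\lambda$ for which it equals $\beta$. Then $\bar u=\beta^{-1/2}\phi_\lambda\bar w_\lambda$ belongs to $\Op_S\cap\M$.

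Any $u\in\C_S\cap\M$ has a zero $s_j\in B_j$ for each $j\in S$. By \eqref{eq:split} and Lemma~\ref{lem:cost},
\begin{equation}
\label{eq:compare}
  \beta\bigl(E(u)-E(\bar u)\bigr)\ge\sqrt\lambda\,\Bigl(2\sqrt2\sum_{j\in S}\bigl(V(b_j)-V(s_j)\bigr)-2g\Bigr).
\end{equation}
Every term of the sum is nonnegative. If $u\notin\Op_S$, one $s_j$ can be chosen to be an endpoint of $B_j$, and the right side is at least $(2\sqrt2-2)g\sqrt\lambda$. Therefore
\begin{equation}
\label{eq:gap}
  E(\bar u)<\inf\{E(u):u\in(\C_S\setminus\Op_S)\cap\M\}.
\end{equation}

By the direct method, $E$ has a minimizer $u_S$ on $\C_S\cap\M$. By \eqref{eq:gap} it lies in $\Op_S$. So it is a local minimizer on $\M$, and it is spurious because it changes sign. A zero of $u_S$ in some $B_i$ with $i\notin S$ would add a term of order $\lambda^{3/2}$ to the right side of \eqref{eq:compare}, contradicting $E(u_S)\le E(\bar u)$ for large $\lambda$. So $S$ can be read off from the zeros of $u_S$, and different sets $S$ give different pairs $\pm u_S$. Counting the admissible sets finishes the proof.
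\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Theorem~\ref{thm:well}, it remains to show that (c) fails if $V$ is not a single well. Let $x_0\in\overline\Omega$ be a global minimum point of $V$.

On the line or an interval, after a reflection if necessary, there are points $x_0<b<r$ with $V(b)>V(r)\ge V(x_0)$. Shrinking $[x_0,r]$ slightly gives a barrier.

On the circle, let $x_1$ be a global maximum point. On one of the two arcs from $x_0$ to $x_1$ the potential is not monotone. So that arc contains points $x_0<b<r<x_1$ with $V(b)>V(r)$. Shrinking the two arcs with endpoints $x_0$ and $r$ gives two disjoint barriers.

In both cases Theorem~\ref{thm:barrier} gives a spurious local minimizer for all large $\beta$.
\end{proof}

\begin{example}
The numerical experiments of \cite{HLZ} use a smoothed Kronig--Penney potential with five wells on a circle. It has five disjoint barriers. So for large $\beta$ its energy has at least $15$ pairs of spurious local minimizers. We make no claim about the particular coupling used in those experiments.
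\end{example}

\section{Asymptotic escape of excited states by the PGD}
\label{sec:pgd}

In this section, $\Omega$ is a circle or an interval with Dirichlet conditions. Take a uniform grid $\{x_i\}$ of mesh size $h$, and identify a grid vector satisfying the boundary conditions with its piecewise linear interpolant in $X$. Put $\langle u,v\rangle_h=h\sum_iu_iv_i$. The finite difference problem is to minimize
\[
  E_h(u)=\int_\Omega u'^2+h\sum_i\Bigl(V(x_i)u_i^2+\frac\beta2u_i^4\Bigr)
  \qquad\text{on}\qquad\M_h=\{u:\|u\|_h=1\}.
\]
The PGD with step size $\alpha$ is
\[
  u^{n+1}=\varphi(u^n),\qquad
  \varphi(u)=\frac{u-\alpha\grad E_h(u)}{\|u-\alpha\grad E_h(u)\|_h},
\]
where $\grad E_h$ is the Riemannian gradient on $\M_h$. We draw $u^0$ from the uniform distribution on $\M_h$.

\begin{theorem}[Success and failure of the PGD]
\label{thm:pgd}
\leavevmode
\begin{enumerate}[label=\textup{(\arabic*)}]
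\item Let $V$ be a single well and $\beta>0$. For $0<h\le h_0(V,\beta)$ and $0<\alpha\le\alpha_0(V,\beta,h)$, the PGD converges to a global minimizer of $E_h$ with probability one.
\item Suppose that $V$ is not a single well and $\beta\ge\beta_0(V)$. For $0<h\le h_0(V,\beta)$ and $0<\alpha\le\alpha_0(V,\beta,h)$, the PGD converges with positive probability to a critical point that is not a global minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
We first collect some standard facts. Since $\M_h$ is compact, for small $\alpha$ the differential of $\varphi$ is invertible everywhere, and
\[
  \|\varphi(u)-u\|_h\le\alpha\|\grad E_h(u)\|_h,\qquad
  E_h(\varphi(u))\le E_h(u)-\frac\alpha2\|\grad E_h(u)\|_h^2 .
\]
For a real analytic function on a compact analytic manifold, these two inequalities and the \L ojasiewicz inequality imply that every orbit converges to a critical point \cite{AMA,SU}. At a strict saddle, $D\varphi=I-\alpha\operatorname{Hess}E_h$ has an eigenvalue larger than one. For a $C^1$ map with everywhere invertible differential, the orbits that converge to such fixed points start in a null set \cite[Theorem 2]{Lee}. So the limit almost surely has a positive semidefinite Hessian.

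A critical point $u$ of $E_h$ is an eigenvector of $H_{h,u}=-\Delta_h+V+\beta u^2$, where $\Delta_h$ is the three-point Laplacian. By the Perron--Frobenius theorem, the lowest eigenvalue of this matrix is simple and has a positive eigenvector. Since $E_h(|u|)\le E_h(u)$, there is a nonnegative global minimizer, and it is therefore positive. If $u$ is any positive critical point, $v\in\M_h$ and $w_i=v_i/u_i$, summation by parts gives
\[
  E_h(v)-E_h(u)=\frac1h\sum_iu_iu_{i+1}(w_{i+1}-w_i)^2+\frac{\beta h}2\sum_i(v_i^2-u_i^2)^2,
\]
where the first sum runs over neighboring grid points in $\Omega$. So the global minimizers are exactly the critical points of one sign.

(1) It suffices to show that, for small $h$, no sign-changing critical point has a positive semidefinite Hessian. Suppose that $u_h$ is such a point, with eigenvalue $\lambda_h$, along a sequence $h\to0$. Thus
\begin{equation}
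\label{eq:psd}
  \int_\Omega\psi'^2+h\sum_i\bigl(V(x_i)+3\beta u_{h,i}^2-\lambda_h\bigr)\psi_i^2\ge0
  \qquad\text{whenever }\langle\psi,u_h\rangle_h=0 .
\end{equation}
Fix a two-dimensional space of smooth functions in $X$. Among their interpolants there is a $\psi$ with $\|\psi\|_h=1$ and $\langle\psi,u_h\rangle_h=0$, and it is bounded in $W^{1,\infty}$ uniformly for small $h$. Since $h\sum_iu_{h,i}^2\psi_i^2\le\|\psi\|_\infty^2$, inequality \eqref{eq:psd} bounds $\lambda_h$ from above.

Let $\chi_h$ be the positive normalized eigenvector of $H_{h,u_h}$. Its eigenvalue lies between $\min V$ and $\lambda_h$, and $\langle\chi_h,u_h\rangle_h=0$. Both $u_h$ and $\chi_h$ are bounded in $H^1$. Along a subsequence, the two eigenvalues converge, and $u_h\to u$, $\chi_h\to\chi$ uniformly and weakly in $H^1$. Testing the discrete equations with interpolants of smooth functions, we find that $u$ is a critical point of $E$ on $\M$, and that $\chi\ge0$ is a normalized eigenfunction of $H_u$ with $\int\chi u=0$. Hence $\chi>0$ in $\Omega$, and $u$ is an excited state.

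For $\psi\in T_u\M$, let $I_h\psi$ be its interpolant. The vectors $I_h\psi-\langle I_h\psi,u_h\rangle_hu_h$ are admissible in \eqref{eq:psd} and converge to $\psi$ in $H^1$. So $Q_u\ge0$ on $T_u\M$, which contradicts Theorem~\ref{thm:well}.

(2) By the proof of Theorem~\ref{thm:main}, there is an admissible set $S$ as in Section~\ref{sec:barrier}. Choose a number $e$ strictly between the two sides of \eqref{eq:gap}. For small $h$, we have $E_h>e$ on $(\C_S\setminus\Op_S)\cap\M_h$. Otherwise a uniform and weak $H^1$ limit would give a point of $(\C_S\setminus\Op_S)\cap\M$ with $E\le e$. Also, for small $h$ the normalized interpolant of $\bar u$ lies in $\Op_S$ and has $E_h<e$. Therefore
\[
  \mathcal T=\{u\in\C_S\cap\M_h:E_h(u)\le e\}
\]
is a compact subset of the open set $\Op_S\cap\M_h$, and it has nonempty interior in $\M_h$. For small $\alpha$, a step from $\mathcal T$ stays in $\Op_S$ and does not increase $E_h$, so $\varphi(\mathcal T)\subset\mathcal T$. Every vector in $\mathcal T$ changes sign. So every orbit starting in $\mathcal T$ converges to a critical point that is not a global minimizer.
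\end{proof}

\begin{remark}
In part (1), the dependence of $h_0$ on $\beta$ cannot be removed. On a fixed grid, $E_h/\beta$ tends smoothly to $\frac h2\sum_iu_i^4$ as $\beta\to\infty$. This limit has a nondegenerate minimizer on $\M_h$ for every sign pattern, and each of them persists as a local minimizer of $E_h$ for large $\beta$.
\end{remark}

\section{Conclusion and future works}
\label{sec:conclusion}

We have characterized the continuous potentials for which the real one-dimensional Gross--Pitaevskii energy has only ground states and strict saddles at every repulsive coupling. They are the single wells. This answers the question about strictness raised in \cite{HLZ} in the one-dimensional setting of that paper's experiments. For periodic and Dirichlet finite differences, with fine meshes and small steps, the same condition separates almost sure success of the PGD from failure with positive probability at strong coupling.

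Several questions remain. The identities \eqref{eq:miura} are special to the cubic nonlinearity, and we do not know which other nonlinearities share the characterization. Our method is also one-dimensional, and we do not know whether general convex traps in higher dimensions have spurious local minima. Finally, the proof of Lemma~\ref{lem:lobe} bounds the negative curvature by an explicit integral. It would be useful to turn this into an estimate of the escape time.

\appendix
\section{The cost of a node at strong coupling}

In this appendix, we prove Lemma~\ref{lem:cost}. Write $\phi=\phi_\lambda$, $\rho=\phi^2$ and $\mu=\lambda-V$, so that $\phi''=(\rho-\mu)\phi$.

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
\emph{The profile of $\phi$.} At a maximum point of $\phi$ we have $\phi''\le0$. Hence $\rho\le\lambda-\min V$ everywhere.

Let $[x_0-\delta,x_0+\delta]\subset\Omega$, and let $y$ minimize $\phi(x)/\cos\frac{\pi(x-x_0)}{2\delta}$ on the open interval. Then $\phi''(y)\ge-\frac{\pi^2}{4\delta^2}\phi(y)$, and so
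\[
  \rho(x_0)\ge\rho(y)\ge\mu(y)-\frac{\pi^2}{4\delta^2}.
\]
Thus $\rho\ge\lambda/2$ on any compact subset of $\Omega$, once $\lambda$ is large.

In the variable $\xi=\sqrt2\int_{x_0}^x\phi$, the equation becomes $\rho-\rho_{\xi\xi}=\mu$. By the lower bound, the range $|\xi|\le\delta\sqrt\lambda$ lies inside $|x-x_0|\le\delta$. Comparing $\rho-\mu(x_0)$ on this range with a constant plus a multiple of $\cosh\xi$, we obtain
\[
  |\rho(x_0)-\mu(x_0)|\le\max_{|x-x_0|\le\delta}|V(x)-V(x_0)|+\frac{C\lambda}{\cosh(\delta\sqrt\lambda)} .
\]
Letting $\lambda\to\infty$ and then $\delta\to0$ proves the first assertion.

Let $\omega$ be a modulus of continuity of $V$ near $B$. For $s\in B$ we now have
\begin{equation}
\label{eq:rho}
  |\rho-\mu(s)|\le\omega(\delta)+o(1)\quad\text{on }[s-\delta,s+\delta],
  \qquad \frac{4\sqrt2}3\mu(s)^{3/2}=e_\lambda(s)+o(1),
\end{equation}
uniformly in $s$ as $\lambda\to\infty$.

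\emph{The lower bound.} Let $p$ be the minimum of $\rho$ on $[s-\delta,s+\delta]$, and put $m=1-w^2$. Consider one half of this interval, and let $\tau$ be the minimum of $m$ there. We bound $I=\int pw'^2+\frac12p^2m^2$ over that half.

If $\tau<1/\lambda$, then $|w|$ runs from $0$ to at least $\sqrt{1-1/\lambda}$. The Modica--Mortola inequality $pw'^2+\frac12p^2m^2\ge\sqrt2\,p^{3/2}|mw'|$ gives
\[
  I\ge\sqrt2\,p^{3/2}\Bigl(\frac23-\frac1{\lambda^2}\Bigr).
\]
If $\tau\ge1/\lambda$, we use instead
\[
  pw'^2+\tfrac12p^2m^2
  \ \ge\ \tfrac12p^2\tau^2+\sqrt2\,p^{3/2}|w'|\sqrt{m^2-\tau^2}
  \ \ge\ \tfrac12p^2\tau^2+\sqrt2\,p^{3/2}|w'|\Bigl(m-\frac{\tau^2}m\Bigr).
\]
Now $|w|$ runs from $0$ to $\sqrt{1-\tau}$. Over this range, $\int m\,dw\ge\frac23-\tau^2$ and $\int dw/m\le\frac12\log(4\lambda)$. Hence, for large $\lambda$,
\[
  I\ge\frac{2\sqrt2}3p^{3/2}+\tau^2p^{3/2}\Bigl(\frac{\delta\sqrt p}2-\sqrt2-\frac{\log(4\lambda)}{\sqrt2}\Bigr)\ge\frac{2\sqrt2}3p^{3/2}.
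\]
Adding the two halves and using \eqref{eq:rho}, we get
\[
  I_s(w)\ge\frac{4\sqrt2}3p^{3/2}-o(1)\ge e_\lambda(s)-C\bigl(\omega(\delta)+o(1)\bigr)\sqrt\lambda,
\]
with an absolute constant $C$.

\emph{The upper bound.} With $\rho$ replaced by the constant $\mu(s)$, the profile $\tanh(\nu(x-s))$ has energy $\frac{4\sqrt2}3\mu(s)^{3/2}$ on the whole line. Restricting it to $[s-\delta,s+\delta]$ and dividing by $\tanh(\nu\delta)$ changes this by an amount that is exponentially small in $\sqrt\lambda$. By \eqref{eq:rho}, restoring $\rho$ multiplies the energy by at most $\bigl(1+(\omega(\delta)+o(1))/\mu(s)\bigr)^2$. So
\[
  I_s(w_s)\le e_\lambda(s)+C\bigl(\omega(\delta)+o(1)\bigr)\sqrt\lambda .
\]
Both assertions follow whenever $C\omega(\delta)<\eta$.
\end{proof}

\end{document}
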